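\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\bmu}{\bm{\mu}}
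\newcommand{\bdelta}{\bm{\delta}}\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calF}{\mathcal{F}}\newcommand{\calK}{\mathcal{K}}\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}\newcommand{\calS}{\mathcal{S}}\newcommand{\rmF}{\mathrm{F}}
\DeclareMathOperator{\av}{av}\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}

\begin{document}

\title{Blind 1-bit Compressive Sensing with Partial Circulant Matrices and Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recovery guarantees for 1-bit compressive sensing assume that the decoder knows the sensing matrix. For an i.i.d.~Gaussian matrix this is unavoidable, since the bits alone carry no information about the signal. In this paper, we show that a randomly signed partial circulant matrix permits recovery when the vector generating it is entirely unknown. For an $L$-Lipschitz generative model from $\bbR^k$ to the unit sphere of $\bbR^n$, roughly $\sqrt{nk\log L}/\epsilon$ bits suffice to recover every signal in the range, up to sign, with error $\epsilon$. The guarantee tolerates random and adversarial noise. It holds for Gaussian filters with unknown bounded spectrum and, with dithering and an extra logarithmic factor, for deterministic filters. For standard Gaussian filters we prove a lower bound that matches up to an absolute constant and applies even to unquantized measurements.
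\end{abstract}

\section{Introduction}

In 1-bit compressive sensing (CS)~\cite{BB}, a structured vector $\bx^*\in\bbR^n$ is estimated from the signs of a few linear measurements. A widely used structural assumption is that $\bx^*$ lies in the range of an $L$-Lipschitz generative model with $k$-dimensional input~\cite{Bora}. Roughly $k\log L$ i.i.d.~Gaussian measurements then suffice for any fixed accuracy~\cite{LGTS}.

Liu, Ghosh, Han and Scarlett~\cite{LGHS} obtained the same scaling for a much more structured system, which multiplies the signal by a mask of random signs, convolves it with a Gaussian filter $\bg$, and keeps the signs of $m$ samples. Their decoder uses all $n$ entries of $\bg$, and they note that the design is best suited to settings in which the matrix can be chosen freely. When the convolution is performed by a scattering layer, a multipath channel or an uncontrolled source, the filter is neither chosen nor known. Calibrating it means measuring $n$ real numbers, which removes the benefit of taking $m\ll n$ bits.

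We therefore ask whether the decoder needs the filter at all. If an i.i.d.~Gaussian matrix is withheld, the observed bits are uniformly distributed for every signal. The rows of a circulant matrix, however, are shifts of one another, so the bits have weak correlations that depend on $\bx^*$. In~\cite{LGHS} these correlations are an error term, controlled through the near-orthogonality of the shifts of the masked signal. We show that they determine the signal, and we find the number of bits that this requires.

\subsection{Related Work}

For known partial circulant matrices, 1-bit recovery of sparse vectors is studied in~\cite{DJR,DM}. The guarantee of~\cite{LGHS} for generative priors concerns one fixed signal with small $\ell_\infty$ norm, and requires $k\ll n^{1/4}$. Uniform guarantees for known i.i.d.~Gaussian matrices appear in~\cite{LGTS,CSNL}.

With an unknown filter, the problem is one of blind deconvolution. The guarantees of~\cite{ARR,LLJB} place both factors in low-dimensional models. The random mask model of~\cite{Ahmed} is the closest to ours. For a single unquantized convolution, it requires more samples than the filter length and the signal dimension combined. Subsampling is allowed in~\cite{BR}, where the same signal is observed through many masks. These methods recover the filter as well as the signal. In our setting a vanishing fraction of one convolution is observed, and the filter cannot be recovered.

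The idea that a random convolution reveals the autocorrelation of its input is well known. It underlies speckle correlation imaging~\cite{Katz}, and was identified as a security weakness of circulant CS in~\cite{BM}. It is also classical that correlations survive 1-bit quantization~\cite{VVM}, and that spectral models can be fitted to the periodogram~\cite{Whittle}. Toeplitz covariance estimation from subsets of entries of independent snapshots is treated in~\cite{ELMM}, and with 1-bit data in~\cite{CC}. We have one snapshot, and its spectrum is a single coded diffraction pattern~\cite{CLS} of the signal.

The closest statistical result that we know is due to Xing, Jana and Maleki~\cite{XJM}. For unquantized observations $\bA\,\mathrm{diag}(\bx^*)\bw$, with $\bA$ a known i.i.d.~Gaussian matrix and $\bw$ unknown Gaussian speckle, they find the minimax mean squared error $nk\log n/m^2$ when $m\le n$. We obtain an analogous rate in a different model, with a structured matrix, 1-bit data and an unknown filter distribution.

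\subsection{Contribution}

We give a decoder that uses neither the filter, nor its spectrum, nor the noise distribution. We prove a robust error bound that holds for all signals in the range of the generative model simultaneously (Theorem~\ref{thm:main}). It requires the range to be mildly spread over the coordinates, and a fast orthogonal pre-processing removes this requirement (Corollary~\ref{cor:pre}). The latent dimension may be as large as $n$ up to logarithmic factors. Together with a lower bound (Theorem~\ref{thm:lower}), this determines the sample complexity for standard Gaussian filters up to an absolute constant, including its dependence on the accuracy and on the Gaussian noise level.

The main technical tool is a concentration bound for quadratic forms in the signs of a stationary Gaussian sequence whose covariance may be singular (Proposition~\ref{prop:gauss}). As in~\cite{LGHS}, our guarantees concern the global optimum of a non-convex objective.

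\subsection{Notation}

Indices in $[n]=\{0,\ldots,n-1\}$ are read modulo $n$. The circulant matrix $\bC_\bg$ has entries $\bC_\bg(i,j)=g_{j-i}$, the matrix $\bD_\bv$ is diagonal with diagonal $\bv$, and $\bR_\Omega$ keeps the coordinates in $\Omega$. The operator norm is $\|\cdot\|$, and $\|\bv\|_{[t]}$ is the largest $\ell_2$ norm of at most $t$ coordinates of $\bv$. For unit vectors, let
\[
\dist(\bx,\bx')=\min_\pm\|\bx\pm\bx'\|_2,\qquad \sin(\bx,\bx')=\sqrt{1-\langle\bx,\bx'\rangle^2}=\|\bx\bx^T-\bx'\bx'^T\|.
\]
Both satisfy the triangle inequality, and $\sin\le\dist\le\sqrt2\sin$.

The Fourier transform is $\calF\bv(\omega)=\sum_jv_je^{-2\pi\mathrm{i}\omega j/n}$. For a function $f$ on $[n]$, put $\av(f)=\frac1n\sum_\omega f(\omega)$ and $\|f\|_{L^2}^2=\av(|f|^2)$, so that $\|\calF\bv\|_{L^2}=\|\bv\|_2$. If $f$ is real and even, let $f^\vee(j)=\frac1n\sum_\omega f(\omega)\cos(2\pi\omega j/n)$ and $\bM_f(i,j)=f^\vee(i-j)$. The eigenvalues of $\bM_f$ are the values of $f$, and
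\begin{equation}\label{eq:parseval}
\bv^T\bM_f\bv=\av(f|\calF\bv|^2),\qquad \tfrac1n\|\bM_f\|_\rmF^2=\|f^\vee\|_2^2=\|f\|_{L^2}^2 .
\end{equation}
The scalar $g$ is standard normal. Positive absolute constants are denoted by $C,c$ and may change between occurrences, and $a\lesssim b$ means $a\le Cb$. We assume throughout that $n$ exceeds a large absolute constant.

\section{Problem Setup}\label{sec:setup}

The following assumptions are in force except in Theorem~\ref{thm:lower}. The mask, the filter, the selectors and the noise variables are mutually independent.
\begin{itemize}
\item The signal $\bx^*$ belongs to $\calK=\mathrm{Range}(G)$, where $G:B_2^k(r)\to\calS^{n-1}$ is an $L$-Lipschitz map from the ball of radius $r$ to the unit sphere. We measure the size of the model by
\[
t=\big\lceil k\log\big(n(2+Lr)\big)\big\rceil\ge\log n .
\]

\item The sensing matrix is $\bA=\bR_\Omega\bC_\bg\bD_{\bxi}$. The mask $\bxi$ is a Rademacher sequence, and $\Omega=\{i:\delta_i=1\}$ for independent Bernoulli variables $\delta_i$ of mean $q=m/n$.

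\item For $i\in\Omega$, the $i$-th measurement is
\[
b_i=\theta_i\big((\bC_\bg\bD_{\bxi}\bx^*)_i\big),\qquad\theta_i(y)=\tau_i\sign(y+e_i).
\]
The $\tau_i$ are i.i.d.~signs with $\bbP(\tau_i=-1)=p<\frac12$, the $e_i$ are i.i.d.~and symmetric (possibly zero), and $\sign(0)=1$. The function $\phi(y)=\bbE\theta_i(y)$ is non-decreasing and almost everywhere odd. We put $\lambda=\bbE[\phi(g)g]\in(0,1)$. For example, $\lambda^2=\frac{2}{\pi(1+\sigma^2)}$ when $p=0$ and $e_i\sim\calN(0,\sigma^2)$.

\item An adversary who knows everything may replace $\bb$ by any $\tilde\bb$ with $\|\tilde\bb-\bb\|_2\le\varsigma\sqrt m$. We regard $\bb$ and $\tilde\bb$ as vectors in $\bbR^n$ that vanish outside $\Omega$.

\item The filter follows one of two models, with a parameter $\kappa\ge1$.
\begin{itemize}
\item {\em Gaussian filter:} $\bg\sim\calN(\mathbf 0,\bM_\gamma)$, where $\gamma$ is even, $0\le\gamma\le\kappa$ and $\av(\gamma)=1$. The filter of~\cite{LGHS} has $\gamma\equiv1$. A general $\gamma$ describes that filter followed by an unknown fixed convolution.
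\item {\em Deterministic filter:} $\bg$ is any fixed vector with $\|\bg\|_2^2=n$, $\|\bg\|_\infty^2\le\kappa$ and $\gamma:=|\calF\bg|^2/n\le\kappa$. In this case we require dithering: $p=0$ and $e_i$ is uniform on $[-T,T]$, with $T\ge4\sqrt{\kappa\log n}$. Then $\frac1{2T}\le\lambda\le\frac1T$.
\end{itemize}

\item The decoder receives only $G$, $\bxi$, $\Omega$ and $\tilde\bb$. Writing $Z_\bx=\calF(\bD_{\bxi}\bx)$, it returns
\begin{equation}\label{eq:decoder}
\hat\bx\in\arg\min_{\bx\in\calK}J(\bx),\qquad J(\bx)=\frac n{m^2}\av\Big(\big(|\calF\tilde\bb|^2-\|\tilde\bb\|_2^2\big)\,e^{-|Z_\bx|^2}\Big).
\end{equation}
Whatever the filter, $\calF(\bC_\bg\bD_{\bxi}\bx^*)=Z_{\bx^*}\overline{\calF\bg}$ vanishes where $Z_{\bx^*}$ does. The objective measures the observed energy at the frequencies where the candidate predicts almost none. It can be evaluated in $O(n\log n)$ operations. Since $(\bg,\bx^*)$ and $(-\bg,-\bx^*)$ give the same data, we measure the error by $\dist$.
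\end{itemize}

\section{Main Results}

The following condition takes the place of the $\ell_\infty$ assumption of~\cite{LGHS}.

\begin{definition}
The set $\calK$ is $\eta$-spread if, for all $\bx,\bx'\in\calK$ and $\bu=\bx'-\langle\bx',\bx\rangle\bx$,
\[
\|\bx\|_{[t]}\le\eta\qquad\text{and}\qquad\|\bu\|_{[t]}\le\eta\max\{\|\bu\|_2,\eta\}.
\]
\end{definition}

Our central lemma shows that the objective grows quadratically away from $\pm\bx^*$. Define
\[
\Delta=\frac{\sqrt{nt}}m+\varsigma\sqrt{\frac nm}+\kappa^{3/2}\eta\log^2n .
\]

\begin{lemma}\label{lem:key}
Suppose that $\calK$ is $\eta$-spread, $m\le n/(\kappa\log n)$, and $\Delta\le c$ for a sufficiently small $c$. With probability at least $1-Cn^{-5}$, the following holds for all $\bx^*\in\calK$, all corresponding $\tilde\bb$, and all $\bx\in\calK$ with $\sin(\bx,\bx^*)\ge2\eta$:
\[
J(\bx)-J(\bx^*)\ge\frac{\lambda^2}4\sin^2(\bx,\bx^*)-C\big(\Delta\sin(\bx,\bx^*)+\Delta^2\big).
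\]
\end{lemma}

This yields our recovery guarantee, under either filter model.

\begin{theorem}\label{thm:main}
Suppose that $\calK$ is $\eta$-spread and $m\le n/(\kappa\log n)$. With probability at least $1-Cn^{-5}$, for all $\bx^*\in\calK$ and all corresponding $\tilde\bb$, every solution of~\eqref{eq:decoder} satisfies
\begin{equation}\label{eq:main}
\dist(\hat\bx,\bx^*)\le\frac C{\lambda^2}\left(\frac{\sqrt{nt}}m+\varsigma\sqrt{\frac nm}+\kappa^{3/2}\eta\log^2n\right).
\end{equation}
\end{theorem}

One randomly signed Hadamard transform is used in~\cite{LGHS} to flatten a fixed signal. Two of them spread an entire generative model. For $n$ a power of two, let $\bH$ be the orthogonal Walsh--Hadamard matrix, and let $\bU=\bH\bD_{\bxi''}\bH\bD_{\bxi'}$, where $\bxi',\bxi''$ are further independent Rademacher sequences known to the decoder.

\begin{corollary}\label{cor:pre}
Let $G:B_2^k(r)\to\calS^{n-1}$ be any $L$-Lipschitz map, and let $m\le n/(\kappa^{3/2}\log^4n)$. Use the sensing matrix $\bA\bU$, and replace $Z_\bx$ by $Z_{\bU\bx}$ in~\eqref{eq:decoder}. With probability at least $1-Cn^{-5}$, for all $\bx^*\in\calK$ and all corresponding $\tilde\bb$,
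\begin{equation}\label{eq:cor}
\dist(\hat\bx,\bx^*)\le\frac C{\lambda^2}\sqrt{\frac nm}\left(\sqrt{\frac tm}+\varsigma\right).
\end{equation}
\end{corollary}

The bound of~\cite{LGHS} for a known filter has the form $\lambda^{-1}(\sqrt{t/m}+\varsigma)$, so withholding the filter multiplies it by $\lambda^{-1}\sqrt{n/m}$. The next theorem shows that this factor is necessary when $\varsigma=0$.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le\frac1{10}$, $Lr\ge\epsilon n$, $\sigma\ge0$ and $\lambda^2=\frac2{\pi(1+\sigma^2)}$. Let an orthogonal matrix $\bO$ and a set $\Omega\subseteq[n]$ have any joint distribution that does not depend on $G$ and satisfies $\bbE|\Omega|\le m$. Consider any decoder that receives $G,\bO,\Omega$ and the unquantized vector $\bR_\Omega(\bC_\bg\bO\bx^*+\be)$, where $\bg\sim\calN(\mathbf0,\bI)$, $\be\sim\calN(\mathbf0,\sigma^2\bI)$ and $(\bO,\Omega)$ are independent. If
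\[
m\le c\min\left\{\frac{\sqrt{nk\log(Lr/\epsilon)}}{\lambda^2\epsilon},\ \frac n{\log n}\right\},
\]
then there are an $L$-Lipschitz $G:B_2^k(r)\to\calS^{n-1}$ and $\bx^*\in\mathrm{Range}(G)$ with $\bbP(\dist(\hat\bx,\bx^*)>\epsilon)\ge\frac12$.
\end{theorem}

When $Lr\ge\epsilon n$ we have $t\lesssim k\log(Lr/\epsilon)$. Hence, for a standard Gaussian filter and Gaussian (or no) noise, the sample complexity of blind recovery with orthogonal pre-processing is
\[
\Theta\left(\frac{\sqrt{nk\log(Lr/\epsilon)}}{\lambda^2\epsilon}\right)
\]
whenever this quantity is at most $cn/\log^4n$. In particular, quantizing to one bit costs only a constant factor.

\begin{remark}
If $\|\bx\|_\infty\le\rho$ on $\calK$, then $\calK$ is $(2\rho\sqrt t)^{1/2}$-spread. For fixed $\kappa$ and $\lambda$, the last term of~\eqref{eq:main} therefore vanishes once $\rho=o(1/(\sqrt t\log^4n))$. Without pre-processing, this is the right condition up to logarithms. Indeed, consider the $2^{s+1}$ vectors with entries $\pm s^{-1/2}$ on one of two disjoint intervals of length $s$, and zeros elsewhere. A curve through them is a generative model with $t\lesssim s+\log n$. For every mask, these vectors fall into orthogonal pairs whose masked versions are shifts of each other. Under a Gaussian filter, the two members of a pair give identically distributed data.
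\end{remark}

\begin{remark}
Unlike in~\cite{LGHS}, the set $\Omega$ cannot be arbitrary. For $\Omega=[m]$ and a standard Gaussian filter, the law of the data depends only on the autocorrelations of $\bD_{\bxi}\bx^*$ at lags below $m$. Thus $\bu+\bv$ and $\bu-\bv$ are indistinguishable whenever the supports of $\bu$ and $\bv$ are at cyclic distance at least $m$.
\end{remark}

\section{Proofs of Main Results}

We first collect general tools, then prove the upper bounds, and finally prove the lower bound. An event is called {\em very likely} if its probability is at least $1-Ce^{-10t}$.

\subsection{General Auxiliary Results}

\begin{lemma}[{\cite[Theorems~5.3 and~6.10]{BLM}}]\label{lem:cube}
Let $\bxi$ be a Rademacher sequence, $\Phi:\bbR^n\to\bbR$ and $u>0$.
\begin{enumerate}
\item[(a)] Let $\bxi^{(j)}$ be $\bxi$ with its $j$-th sign flipped. If $\sum_j(\Phi(\bxi)-\Phi(\bxi^{(j)}))^2\le K^2$ for all sign vectors, then $\bbP(|\Phi-\bbE\Phi|>Ku)\le2e^{-cu^2}$.
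\item[(b)] If $\Phi$ is convex and $K$-Lipschitz, then $\bbP(\Phi>\bbE\Phi+Ku)\le e^{-cu^2}$.
\end{enumerate}
\end{lemma}

The next result is a Gaussian form of the Brascamp--Lieb inequality.

\begin{lemma}[{\cite[Theorem~1(i)]{CDP}}]\label{lem:BL}
Let $X_1,\ldots,X_n$ be jointly Gaussian centered vectors whose joint covariance is at most $\Lambda\,\mathrm{diag}(\mathrm{Cov}X_1,\ldots,\mathrm{Cov}X_n)$, where $\Lambda\ge1$. Then $\bbE\prod_iF_i(X_i)\le\prod_i(\bbE F_i(X_i)^\Lambda)^{1/\Lambda}$ for all measurable $F_i\ge0$.
\end{lemma}

Combined with Hoeffding's lemma, this shows that for functions $\psi_i$ with values in $[-1,1]$,
\begin{equation}\label{eq:subg}
\bbE\exp\Big(\sum_iu_i\big(\psi_i(X_i)-\bbE\psi_i(X_i)\big)\Big)\le e^{\Lambda\|\bu\|_2^2/2}\qquad(\bu\in\bbR^n).
\end{equation}

\begin{lemma}\label{lem:bilinear}
Let $\bh,\bh'$ be standard Gaussian vectors, and let $\bdelta,\bdelta'$ have i.i.d.~Bernoulli entries with means $q,q'\in(0,1]$, all four being independent. For any real matrix $\bM$ and $|s|\,\|\bM\|\le\frac12$,
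\[
\bbE\exp\big(s\,\bh^T\bD_{\bdelta}\bM\bD_{\bdelta'}\bh'\big)\le\exp\big(4s^2qq'\|\bM\|_\rmF^2\big).
\]
\end{lemma}
\begin{proof}
If $\sigma_l$ are the singular values of $\bD_{\bdelta}\bM\bD_{\bdelta'}$, integration over $\bh,\bh'$ gives $\prod_l(1-s^2\sigma_l^2)^{-1/2}\le\exp(s^2\sum_{i,j}\delta_i\delta_j'M_{ij}^2)$. Every row and column of $\bM$ has norm at most $\|\bM\|$. We may therefore apply $\bbE e^{a\delta_i}\le e^{2qa}$, valid for $0\le a\le1$, first to $\bdelta$ and then in the same way to $\bdelta'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

We need two facts about the mask. Put $\ell=4\sqrt{\log n}$.

\begin{lemma}\label{lem:tail}
Let $\bx$ be a unit vector with $\|\bx\|_{[t]}\le\eta$. Let $\bQ\in\bbC^{n\times n}$ satisfy $|Q_{ij}|\le1$ and $\|\bQ\|\le\sqrt n$, and put $\bz=\bQ\bD_{\bxi}\bx$. Very likely, $\sum_i|z_i|^2\mathbf1\{|z_i|>\ell\}\lesssim n\eta^2$.
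\end{lemma}
\begin{proof}
The square root of the sum is at most twice the Euclidean distance from $\bz$ to the convex set $\{\bz':\|\bz'\|_\infty\le\ell/2\}$. Setting the $t$ largest entries of $\bx$ to zero changes this distance by at most $\sqrt n\eta$. The remaining entries are at most $\eta/\sqrt t$ in magnitude, so the new distance $\Phi(\bxi)$ is convex and $\eta\sqrt{n/t}$-Lipschitz. By Hoeffding's inequality, each coordinate of the new $\bz$ exceeds $u$ in modulus with probability at most $4e^{-u^2/4}$. Hence $\bbE\Phi^2\le16ne^{-\ell^2/16}=16\le16n\eta^2$. Apply Lemma~\ref{lem:cube}(b).
\end{proof}

The second fact says that the spectra of two orthogonal masked vectors, viewed across frequencies, behave like independent Gaussians. Let $\zeta_0\in\bbC^2$ consist of two independent circular complex Gaussians of unit variance.

\begin{lemma}\label{lem:mask}
Let $\bx,\bw$ be orthonormal with $\|\bx\|_{[t]},\|\bw\|_{[t]}\le\eta\le1$. Let $H:\bbC^2=\bbR^4\to\bbR$ be smooth, with partial derivatives of orders $1,2,3$ at $\zeta$ bounded by $B(1+|\zeta|)$. For any fixed $a:[n]\to[-1,1]$, very likely
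\[
\big|\av\big(aH(Z_\bx,Z_\bw)\big)-\av(a)\,\bbE H(\zeta_0)\big|\lesssim B\eta .
\]
\end{lemma}
\begin{proof}
Put $\bc_j=\mathbf0$ if $j$ indexes one of the $t$ largest entries of $\bx$ or of $\bw$, and $\bc_j=(x_j,w_j)^T$ otherwise. Then $|\bc_j|\le\rho:=\eta\sqrt{2/t}$, $\sum_j|\bc_j|^2\le2$ and $\sum_j\bc_j\bc_j^T=\bI_2+O(\eta^2)$. Let
\[
\zeta(\omega)=\sum_j\xi_j\bc_je^{-2\pi\mathrm i\omega j/n},\qquad\Phi(\bxi)=\av(aH(\zeta)).
\]
Parseval's identity gives $\|\zeta-(Z_\bx,Z_\bw)\|_{L^2}\le2\eta$. By Cauchy--Schwarz, $\Phi(\bxi)$ is within $CB\eta$ of the average in the statement.

The linear map $\bxi\mapsto\zeta$ has norm at most $\rho$ from $\ell_2$ to $L^2$, and $\|\zeta\|_{L^2}\le\sqrt2$ on $[-1,1]^n$. On this cube we thus have $\|\nabla\Phi\|_2\lesssim B\rho$ and $|\partial_j^2\Phi|\lesssim B|\bc_j|^2$. Taylor's formula gives
\[
\sum_j\big(\Phi(\bxi)-\Phi(\bxi^{(j)})\big)^2\lesssim B^2\rho^2+B^2\sum_j|\bc_j|^4\lesssim B^2\rho^2 .
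\]
By Lemma~\ref{lem:cube}(a), very likely $|\Phi-\bbE\Phi|\lesssim B\rho\sqrt t\lesssim B\eta$.

To compute the mean, fix $\omega$ and replace the $\xi_j$ by standard normals one at a time (Lindeberg's method). The first two moments agree, so $\bbE H(\zeta(\omega))$ changes by at most $CB\sum_j|\bc_j|^3\lesssim B\rho$. The real covariance matrix of the resulting Gaussian vector differs from that of $\zeta_0$ by $O(\eta^2+\|\Pi(\omega)\|_\rmF)$, where $\Pi(\omega)=\sum_j\bc_j\bc_j^Te^{-4\pi\mathrm i\omega j/n}$. By Gaussian interpolation and the bound on second derivatives, the two Gaussian expectations of $H$ differ by at most $CB(\eta^2+\|\Pi(\omega)\|_\rmF)$. Finally, $\omega\mapsto2\omega$ is at most two-to-one, so $\av(\|\Pi\|_\rmF^2)\le2\sum_j|\bc_j|^4\lesssim\rho^2$. Averaging over $\omega$ completes the proof.
\end{proof}

\textbf{Overview of the proof}: For two points of a fine net, the difference of their objective values is a circulant quadratic form in $\tilde\bb$. Lemma~\ref{lem:mask} shows that its idealized value is $\lambda^2/4$ times the squared sine of their angle. Proposition~\ref{prop:gauss} below controls the fluctuation caused by the filter, and Proposition~\ref{prop:sample} controls the fluctuation caused by subsampling and noise. The latter produces the leading term $\sqrt{nt}/m$. Moving a signal to the net changes only $O(t)$ bits, which we treat as additional adversarial noise.

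\begin{proof}[Proof of Lemma~\ref{lem:key}]
The assumptions imply $m\ge\sqrt n$, $t\le n$, $\varsigma\le1$ and $\sqrt{t/n}\le\eta\le1$. By Chernoff and Gaussian tail bounds, with probability at least $1-Cn^{-5}$,
\begin{equation}\label{eq:global}
|\Omega|\le2m,\qquad\|\calF\bg\|_\infty^2\le C\kappa n\log n .
\end{equation}
Let $\calM\subseteq\calK$ be an $n^{-2}$-net with $|\calM|\le(1+2Lrn^2)^k\le e^{2t}$. Fix $\bx_0,\bx_1\in\calM$ with $d:=\sin(\bx_0,\bx_1)\ge\eta$. We will use $O(n)$ very likely events for this pair. A union bound over all pairs then costs at most $Cne^{-6t}\le Cn^{-5}$.

\textbf{Events depending on the mask}: Write $Z=Z_{\bx_0}$ and define
\[
F=e^{-|Z_{\bx_1}|^2}-e^{-|Z|^2},\quad f=F-\av(F),\quad\bM=\bM_f,\quad S=\gamma|Z|^2\mathbf1\{|Z|\le\ell\},\quad v=\av(S).
\]
The matrix $\bM$ has zero diagonal. By~\eqref{eq:parseval}, and since $z\mapsto e^{-|z|^2}$ is even and $1$-Lipschitz,
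\begin{equation}\label{eq:quad}
J(\bx_1)-J(\bx_0)=\frac n{m^2}\tilde\bb^T\bM\tilde\bb,\qquad\|f\|_\infty\le2,\qquad\|f\|_{L^2}\le2d .
\end{equation}
Lemma~\ref{lem:tail}, applied to the Fourier matrix, gives
\begin{equation}\label{eq:spike}
\av\big(|Z|^2\mathbf1\{|Z|>\ell\}\big)\lesssim\eta^2 .
\end{equation}
We claim that, on $O(n)$ further very likely events,
\begin{equation}\label{eq:maskfacts}
|v-1|\lesssim\kappa\eta,\qquad\|f^\vee\|_\infty\lesssim d\eta,\qquad\big|\av(Sf)-d^2/4\big|\lesssim\kappa d\eta\log n .
\end{equation}

Write $\pm\bx_1=\bx_0\cos\alpha+\bw\sin\alpha$, where $\alpha\in[0,\frac\pi2]$, $\sin\alpha=d$, and $\bw$ is a unit vector orthogonal to $\bx_0$. Since $d\ge\eta$, we have $\|\bw\|_{[t]}\le\eta$, so Lemma~\ref{lem:mask} applies to $(\bx_0,\bw)$. Taking $H(z,z')=|z|^2$ and $a=\gamma/\kappa$, and using~\eqref{eq:spike}, proves the first claim.

Next, $F=H_1(Z,Z_\bw)$ for $H_1(z,z')=e^{-|z\cos\alpha+z'\sin\alpha|^2}-e^{-|z|^2}$. This is the difference between a function with bounded derivatives and its composition with a rotation by $\alpha$. Hence its derivatives of orders $0$ to $3$ are at most $Cd(1+|\zeta|)$, and $\bbE H_1(\zeta_0)=0$. The weights $a(\omega)=\cos(2\pi\omega j/n)$ give $|F^\vee(j)|\lesssim d\eta$ for all $j\in[n]$. This proves the second claim, and also $|\av(F)|\lesssim d\eta$.

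For $(z,z')=\zeta_0$ we have $\bbE|z|^2e^{-|z|^2}=\frac14$ and $\bbE e^{-|z|^2}=\frac12$. Rotation invariance gives
\begin{equation}\label{eq:gap}
\bbE\big[|z|^2H_1(\zeta_0)\big]=\tfrac14\cos^2\alpha+\tfrac12\sin^2\alpha-\tfrac14=\tfrac14d^2 .
\end{equation}
Fix a smooth compactly supported $\chi_0$ with $0\le\chi_0(z)\le|z|^2$ and $\chi_0(z)=|z|^2$ on the unit disc. Put $\chi(z)=\ell^2\chi_0(z/\ell)$. Replacing $|z|^2$ by $\chi(z)$ changes~\eqref{eq:gap} by at most $(1+\ell^2)e^{-\ell^2}\le\eta^2$. Lemma~\ref{lem:mask}, with $H=\chi H_1$, $B=Cd\log n$ and $a=\gamma/\kappa$, now gives $\av(\gamma\chi(Z)F)=d^2/4+O(\kappa d\eta\log n)$. By~\eqref{eq:spike}, this differs from $\av(SF)$ by $O(\kappa\eta^2)$. Since $\av(Sf)=\av(SF)-v\av(F)$ and $\eta\le d$, the third claim follows.

We now fix a mask satisfying these bounds. As $\Delta\le c$, we have $v\in[\frac12,2]$.

\textbf{The quadratic form before subsampling}: Let $\by=\bC_\bg\bD_{\bxi}\bx_0$ and $\mu_i=\phi(y_i)$. Decompose $\by=\by^\circ+\bs$, where $\by^\circ$ is the projection of $\by$ onto the frequencies with $|Z|\le\ell$. By~\eqref{eq:spike}, $\|\bs\|_2\lesssim\eta\|\calF\bg\|_\infty$. We show for both filter models that, very likely,
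\begin{equation}\label{eq:full}
\frac1n\bmu^T\bM\bmu\ge\frac{\lambda^2d^2}4-C(\Delta d+\Delta^2),\qquad\|\bM\,\bbE\bmu\|_2\lesssim\sqrt n(d+\Delta).
\end{equation}

For a Gaussian filter, $\by\sim\calN(\mathbf0,\bM_{\gamma|Z|^2})$. Thus $\by^\circ\sim\calN(\mathbf0,\bM_S)$ is independent of $\bs$. For the rest of the argument, including the expectation in~\eqref{eq:full}, we condition on any value of $\bs$ with $\|\bs\|_2\le C\eta\sqrt{\kappa n\log n}$. The event~\eqref{eq:global} excludes larger values for all net points at once.

The quantities $\bbE\phi(s+\sqrt vg)$ and $\bbE[\phi(s+\sqrt vg)g]$ are $C$-Lipschitz in $(s,v)\in\bbR\times[\frac12,2]$, as one sees by differentiating the Gaussian density. At $(0,1)$ they equal $0$ and $\lambda$. Proposition~\ref{prop:gauss} therefore applies to $\by^\circ/\sqrt v$ and $\phi_i(z)=\phi(s_i+\sqrt vz)$, with spectrum $S/v$ and
\[
\Lambda=32\kappa\log n,\qquad\beta=C\kappa\eta\sqrt{\log n}.
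\]
Using $\sqrt{t/n}\le\eta$ and~\eqref{eq:maskfacts}, it gives $\frac1n\bmu^T\bM\bmu=\frac{\lambda^2}v\av(Sf)+O(\Delta d+\Delta^2)$. Together with~\eqref{eq:maskfacts} and $\|\bbE\bmu\|_2\le\sqrt n\beta$, this proves~\eqref{eq:full}.

For a deterministic filter, $\bmu$ is determined by the mask, and $\phi(y)$ is $y/T$ clipped to $[-1,1]$. We add to the mask events the conclusion of Lemma~\ref{lem:tail} for $\bQ=\bC_\bg/\sqrt\kappa$. Since $T\ge\ell\sqrt\kappa$, it gives $\|\bmu-\by/T\|_2\lesssim\sqrt n\eta$, and hence $\|\bmu-\by^\circ/T\|_2\lesssim\sqrt n\eta$. Moreover $|\calF\by^\circ|^2=nS\le nT^2$, so $\|\bM\by^\circ/T\|_2\le2\sqrt nd$. It follows that $\|\bM\bmu\|_2\lesssim\sqrt nd$ and $\frac1n\bmu^T\bM\bmu=T^{-2}\av(Sf)+O(d\eta)$. As $\lambda\le1/T\le1$, we again obtain~\eqref{eq:full}.

\textbf{Signals near a net point}: Let $\bb_0$ be the uncorrupted measurement vector of $\bx_0$, and let $\|\bx^*-\bx_0\|_2\le n^{-2}$. Under~\eqref{eq:global} we have $\|\bg\|_2\le Cn$. The $i$-th bits of $\bx^*$ and $\bx_0$ can therefore differ only if $I_i:=\mathbf1\{|y_i+e_i|\le C/n\}$ equals $1$.

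For a Gaussian filter, condition also on the $e_i$. Then $\bbE I_i\lesssim1/n$, and Lemma~\ref{lem:BL} with $q\Lambda\le32$ gives
\[
\bbE e^{\sum_i\delta_iI_i}\le\bbE e^{2q\sum_iI_i}\le\prod_i\big(\bbE e^{2q\Lambda I_i}\big)^{1/\Lambda}\le C .
\]
For a deterministic filter the $I_i$ are independent with means $O(1/n)$, so the left side is again bounded. Hence, very likely, $\sum_i\delta_iI_i\lesssim t$. For every such $\bx^*$ and every corresponding $\tilde\bb$, the vector $\br=\tilde\bb-\bb_0$ is then supported on $\Omega$, and
\begin{equation}\label{eq:r}
\|\br\|_2\le\varsigma\sqrt m+C\sqrt t\lesssim\Delta m/\sqrt n .
\end{equation}

\textbf{Combining the bounds}: Proposition~\ref{prop:sample} applies to $\bb_0$. Its moment assumption follows from~\eqref{eq:subg} for a Gaussian filter and is trivial for a deterministic one. By~\eqref{eq:quad} and~\eqref{eq:full}, its parameter satisfies $R\lesssim\sqrt n(d+\Delta)$. Since $\sqrt t\le\Delta m/\sqrt n$, very likely
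\[
\Big|\frac n{m^2}\bb_0^T\bM\bb_0-\frac1n\bmu^T\bM\bmu\Big|\lesssim\Delta(d+\Delta),\qquad\|\bR_\Omega\bM\bb_0\|_2\lesssim\frac m{\sqrt n}(d+\Delta).
\]
Expanding $\tilde\bb=\bb_0+\br$ in~\eqref{eq:quad}, and using~\eqref{eq:full} and~\eqref{eq:r}, we conclude that
\begin{equation}\label{eq:net}
J(\bx_1)-J(\bx_0)\ge\lambda^2d^2/4-C(\Delta d+\Delta^2).
\end{equation}

Finally, take $\bx^*,\bx$ as in the lemma, and let $\bx_0,\bx_1$ be their nearest net points. Then $|d-\sin(\bx,\bx^*)|\le2n^{-2}$, so $d\ge\eta$ and~\eqref{eq:net} applies. The Lipschitz constant of $J$ is at most $2n^{3/2}\|\tilde\bb\|_2^2/m^2\lesssim n^{3/2}/m$. Passing from the net points to $\bx^*,\bx$ changes each side of~\eqref{eq:net} by $O(1/n)$, which is $O(\Delta^2)$.
\end{proof}

It remains to state and prove the two propositions. In the first, the functions $\phi_i$ may be discontinuous, so Lipschitz concentration is not available. We combine the classical Brownian martingale approach to Gaussian concentration~\cite{CIS} with Lemma~\ref{lem:BL}.

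\begin{proposition}\label{prop:gauss}
Let $(Y_i)_{i\in[n]}\sim\calN(\mathbf0,\bM_S)$, where $S$ is even, $0\le S\le\Lambda$ and $\av(S)=1$. Let $\mu_i=\phi_i(Y_i)$ for non-decreasing $\phi_i:\bbR\to[-1,1]$, and put $\lambda_i=\bbE[\mu_iY_i]$. Suppose that
\[
\|\bbE\bmu\|_2^2+\sum_i(\lambda_i-\lambda)^2\le n\beta^2
\]
for some $\lambda\in[0,1]$. Let $f$ be real and even with $\av(f)=0$, $\|f\|_\infty\le2$ and $\|f\|_{L^2}\le2d$, where $d\ge\sqrt{t/n}$. Very likely,
\[
\Big|\frac1n\bmu^T\bM_f\bmu-\lambda^2\av(Sf)\Big|\lesssim\Lambda\log n\Big(d\sqrt{t/n}+\|f^\vee\|_\infty\Big)+\sqrt\Lambda\,\beta d+\beta^2 .
\]
\end{proposition}
\begin{proof}
Write $\bM=\bM_f$, $\sigma_j=S^\vee(j)$ and $\bmu^\circ=\bmu-\bbE\bmu$. By Parseval's identity and Cauchy--Schwarz,
\begin{equation}\label{eq:sigma}
\sum_j\sigma_j^2\le\Lambda,\qquad\sum_j|f^\vee(j)\sigma_j|\le2\sqrt\Lambda\,d,\qquad\sum_jf^\vee(j)\sigma_j=\av(Sf).
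\end{equation}
By~\eqref{eq:subg}, very likely $|\bmu^T\bM\bmu-\bmu^{\circ T}\bM\bmu^\circ|\lesssim n\beta^2+\beta\sqrt{\Lambda nt}$. After division by $n$ this is within the claimed error, so it suffices to study $\bmu^\circ$.

\textbf{A martingale representation}: Let $\bW(u)$, $0\le u\le1$, be a Brownian motion with covariance $u\bM_S$ and $W_i(1)=Y_i$. Let $\bN(u)$ be the conditional expectation of $\bmu^\circ$ given the path up to time $u$. Then $\bN(0)=\mathbf0$ and $\mathrm dN_i=a_i(u)\,\mathrm dW_i$, where $a_i(u)$ is the derivative of $z\mapsto\bbE\phi_i(z+\sqrt{1-u}\,g)$ at $W_i(u)$. In particular, $|a_i(u)|\le(1-u)^{-1/2}$. We stop at $u_0=1-n^{-2}$, so that $\int_0^{u_0}\frac{\mathrm du}{1-u}=2\log n$.

For $s=1/(4\sqrt\Lambda)$, inequality~\eqref{eq:subg} and Lemma~\ref{lem:bilinear} with $q=q'=1$ give
\[
\bbE e^{s^2\|\bM\bmu^\circ\|_2^2/2}=\bbE e^{s\bh^T\bM\bmu^\circ}\le\bbE e^{s\sqrt\Lambda\,\bh^T\bM\bh'}\le e^{\|\bM\|_\rmF^2/4}.
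\]
By Doob's maximal inequality, very likely
\begin{equation}\label{eq:doob}
\sup_u\|\bM\bN(u)\|_2^2\lesssim\Lambda(\|\bM\|_\rmF^2+t)\lesssim\Lambda nd^2 .
\end{equation}

\textbf{The stopping error}: Let $E_i=(\mu_i^\circ-N_i(u_0))^2\in[0,4]$, and let $(Y_i')$ be obtained from $(Y_i)$ by resampling the increment after time $u_0$. Monotonicity gives $\int|\phi_i(z+h)-\phi_i(z)|\,\mathrm dz\le2|h|$, and $W_i(u_0)$ has density at most $1$. Hence
\[
\bbE E_i=\tfrac12\bbE\big(\phi_i(Y_i)-\phi_i(Y_i')\big)^2\le\bbE|\phi_i(Y_i)-\phi_i(Y_i')|\lesssim1/n .
\]
Lemma~\ref{lem:BL} applies with exponent $\Lambda$ to $X_i=(W_i(u_0),W_i(1)-W_i(u_0))$, and gives $\bbE e^{\sum_iE_i/\Lambda}\le C$. Thus, very likely, $\|\bmu^\circ-\bN(u_0)\|_2^2\lesssim\Lambda t$. With~\eqref{eq:doob}, this yields
\begin{equation}\label{eq:stop}
|\bmu^{\circ T}\bM\bmu^\circ-Q|\lesssim\Lambda d\sqrt{nt},\qquad Q:=\bN(u_0)^T\bM\bN(u_0).
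\end{equation}

\textbf{Fluctuations of $Q$}: By It\^o's formula,
\[
Q=2\int_0^{u_0}(\bM\bN)^T\mathrm d\bN+\sum_jf^\vee(j)\sigma_j\Gamma_j,\qquad\Gamma_j=\int_0^{u_0}\sum_ia_i(u)a_{i+j}(u)\,\mathrm du .
\]
The stochastic integral has mean zero. On~\eqref{eq:doob}, its quadratic variation is at most $C\Lambda^2nd^2\log n$. By the exponential martingale inequality, it is very likely $O(\Lambda d\sqrt{nt\log n})$.

At most $4\Lambda$ lags have $|\sigma_j|>\frac12$, and $|\Gamma_j|\le2n\log n$ always. These lags contribute $O(n\Lambda\|f^\vee\|_\infty\log n)$ to both $Q$ and $\bbE Q$.

If $|\sigma_j|\le\frac12$, the pairs $X_i=(W_i(u),W_{i+j}(u))$ have joint covariance at most $2\Lambda u\bI$, and each has covariance at least $u\bI_2/2$. So~\eqref{eq:subg} holds for them with $4\Lambda$ in place of $\Lambda$. The centered integrand of $\Gamma_j$ therefore has sub-Gaussian norm $O(\sqrt{\Lambda n}/(1-u))$. By the triangle inequality for this norm and~\eqref{eq:sigma}, the centered sum over all such lags has sub-Gaussian norm $O(\Lambda d\sqrt n\log n)$. Altogether, very likely
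\begin{equation}\label{eq:fluct}
|Q-\bbE Q|\lesssim\Lambda\log n\big(d\sqrt{nt}+n\|f^\vee\|_\infty\big).
\end{equation}

\textbf{The mean of $Q$}: We have $\bbE[N_i(u_0)N_{i+j}(u_0)]=\mathrm{Cov}(\phi_i(Y_i),\phi_{i+j}(Y'_{i+j}))$, and the two arguments have correlation $u_0\sigma_j$. By the Hermite expansion, this covariance is within $\sigma_j^2$ of $u_0\lambda_i\lambda_{i+j}\sigma_j$. Also, $|\frac{u_0}n\sum_i\lambda_i\lambda_{i+j}-\lambda^2|\le2\beta+n^{-2}$. Using~\eqref{eq:sigma},
\[
\Big|\frac1n\bbE Q-\lambda^2\av(Sf)\Big|\lesssim\sqrt\Lambda\,d(\beta+n^{-2})+\Lambda\|f^\vee\|_\infty .
\]
Combining this with~\eqref{eq:stop} and~\eqref{eq:fluct} proves the proposition.
\end{proof}

The second proposition is a variant of the sparse Hanson--Wright inequality~\cite{Zhou} that allows random, dependent means. We use the decoupling and comparison method of~\cite{RV13}.

\begin{proposition}\label{prop:sample}
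Let $\by$ be a random vector independent of the $\delta_i$ and $\theta_i$, and put $b_i=\delta_i\theta_i(y_i)$ and $\mu_i=\phi(y_i)$. Suppose that $\bbE e^{\langle\bu,\bmu-\bbE\bmu\rangle}\le e^{\Lambda\|\bu\|_2^2/2}$ for all $\bu$, where $q\Lambda\le32$. Let $\bM$ be symmetric with zero diagonal and $\|\bM\|\le2$, and put $R=\|\bM\|_\rmF+\|\bM\,\bbE\bmu\|_2$. Very likely,
\[
|\bb^T\bM\bb-q^2\bmu^T\bM\bmu|\lesssim qR\sqrt t+t,\qquad\|\bR_\Omega\bM\bb\|_2\lesssim qR+\sqrt t .
\]
\end{proposition}
\begin{proof}
Put $\bz=\bb-q\bmu$ and $\bmu^\circ=\bmu-\bbE\bmu$. Given $\by$, the $z_i$ are independent and centered, with $|z_i|\le2$ and variance at most $q$. Let $\bv$ denote either $\bz$ or $\bD_{\bdelta}\bh$, where $\bh$ is an independent standard Gaussian vector. In both cases,
\begin{equation}\label{eq:compare}
\bbE[e^{uv_i}\mid\by]\le1+q(e^{4u^2}-1)=\bbE e^{\sqrt8\,u\delta_ih_i}\qquad(u\in\bbR).
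\end{equation}
For $\bv=\bz$, this follows from $e^x\le x+e^{x^2}$ and the convexity of $x\mapsto e^{u^2x}$ on $[0,4]$.

We claim that each of the variables $X=\bv^T\bM\bz$, $X=q\bv^T\bM\bmu^\circ$ and $X=q\bv^T\bM\,\bbE\bmu$ satisfies
\begin{equation}\label{eq:mgf}
\bbE e^{sX}\le e^{Cs^2q^2R^2}\qquad(|s|\le c).
\end{equation}
Since $\bM$ has zero diagonal, the first variable is the average of $4\sum_{i\in I,j\notin I}M_{ij}v_iz_j$ over all $I\subseteq[n]$. By Jensen's inequality it suffices to treat a fixed $I$. Given $\by$, the families $(v_i)_{i\in I}$ and $(z_j)_{j\notin I}$ are independent. We apply~\eqref{eq:compare} to each in turn, and then Lemma~\ref{lem:bilinear} with $q'=q$.

For the second variable, apply~\eqref{eq:compare} to $\bv$, and use the hypothesis to replace $\bmu^\circ$ by $\sqrt\Lambda\,\bh'$. Lemma~\ref{lem:bilinear} with $q'=1$ gives the bound $\exp(32s^2q^3\Lambda\|\bM\|_\rmF^2)$, which suffices because $q\Lambda\le32$. For the third variable, \eqref{eq:compare} directly gives $\exp(4s^2q^2\|\bM\,\bbE\bmu\|_2^2)$.

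By H\"older's inequality, \eqref{eq:mgf} also holds, with new constants, for
\[
X=\bb^T\bM\bb-q^2\bmu^T\bM\bmu=\bz^T\bM\bz+2q\bz^T\bM\bmu\qquad\text{and}\qquad X=\bh^T\bD_{\bdelta}\bM\bb .
\]
The first assertion follows from the Chernoff bound. For the second choice of $X$, integration over $\bh$ gives $\bbE e^{sX}=\bbE\exp(s^2\|\bR_\Omega\bM\bb\|_2^2/2)$. Take $s=c$ and apply Markov's inequality.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pre}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Delta>c$, the claim holds because $\dist\le\sqrt2$ and $\lambda\le1$. Otherwise, work on the event of Lemma~\ref{lem:key} and put $d=\sin(\hat\bx,\bx^*)$. Since $J(\hat\bx)\le J(\bx^*)$, either $d<2\eta$ or $\lambda^2d^2\lesssim\Delta d+\Delta^2$. In both cases $\dist(\hat\bx,\bx^*)\le\sqrt2d\lesssim\Delta/\lambda^2$.
\end{proof}

For the corollary we use the following lemma, which is proved in Appendix~\ref{app:spread}.

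\begin{lemma}\label{lem:spread}
With probability at least $1-Cn^{-5}$, the set $\bU\calK$ is $\eta$-spread for $\eta=C\sqrt{t/n}\log^2n$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:pre}]
Condition on $\bU$ as in Lemma~\ref{lem:spread}, and apply Theorem~\ref{thm:main} to the $L$-Lipschitz model $\bU G$. The assumption on $m$ gives $\kappa^{3/2}\eta\log^2n\lesssim\sqrt{nt}/m$, and $\bU$ preserves $\dist$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For a unit vector $\bx$, the covariance of $\bR_\Omega\bC_\bg\bx$ is $\bSigma(\bx)=\bR_\Omega\bM_{|\calF\bx|^2}\bR_\Omega^T$. We first bound it from below.

\begin{lemma}\label{lem:cov}
If $\Omega$ is fixed, $|\Omega|\le cn/\log n$ and $\bx$ is uniform on $\calS^{n-1}$, then $\bSigma(\bx)\succeq\bI/10$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Write $\bx=\bh/\|\bh\|_2$ with $\bh\sim\calN(\mathbf0,\bI/n)$. The variables $|\calF\bh(\omega)|^2$ are independent across the classes $\{\omega,-\omega\}$. Each is exponential or chi-squared with mean one, and so exceeds $1$ with probability at least $0.3$. Let $\bP_\omega$ be the projection onto the frequencies of a class. Then
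\[
\bR_\Omega\bM_{|\calF\bh|^2}\bR_\Omega^T\succeq\sum_{\text{classes}}\mathbf1\{|\calF\bh(\omega)|\ge1\}\,\bR_\Omega\bP_\omega\bR_\Omega^T .
\]
The summands are independent, positive semidefinite and of norm at most $2|\Omega|/n$, and the sum has mean at least $0.3\bI$. By the matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp}, its least eigenvalue is below $0.15$ with probability at most $|\Omega|\exp(-0.3n/(16|\Omega|))$. Since $\|\bh\|_2^2\le\frac32$ except with exponentially small probability, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a Lipschitz map through a packing, a device also used in~\cite{KPK}, and apply Fano's inequality.

\textbf{A random generative model}: Let $\alpha=\arcsin(3\epsilon)\le4\epsilon$ and $N=\lfloor\min\{(Lr/8\epsilon)^k,e^{n/20}\}\rfloor$. Since $Lr/\epsilon\ge n$, the number $N$ is large, and $\log N\gtrsim\min\{k\log(Lr/\epsilon),n\}$. Choose $\bx_0$ uniformly on the sphere, and then $\bv_1,\ldots,\bv_N$ independently and uniformly among the unit vectors orthogonal to $\bx_0$. Put $\bx_j=\bx_0\cos\alpha+\bv_j\sin\alpha$. With probability at least $1-N^2e^{-(n-1)/8}\ge0.99$, we have $\langle\bv_i,\bv_j\rangle\le\frac12$ for all $i\ne j$, and hence
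\begin{equation}\label{eq:sep}
\dist(\bx_i,\bx_j)\ge3\epsilon\qquad(1\le i<j\le N).
\end{equation}
By a volume argument, there are points $\bz_1,\ldots,\bz_N\in B_2^k(r)$ at mutual distances at least $2\alpha/L$. If $a:=\alpha-L\|\bz-\bz_j\|_2$ is positive for some (necessarily unique) $j$, set $G(\bz)=\bx_0\cos a+\bv_j\sin a$. Otherwise set $G(\bz)=\bx_0$. This map is continuous, $L$-Lipschitz on each of the disjoint balls, and constant outside them. It is therefore $L$-Lipschitz, and $G(\bz_j)=\bx_j$.

\textbf{The information in the data}: Let $\bx^*=\bx_j$, with $j$ uniform on $\{1,\ldots,N\}$. Given $j$, the model and $(\bO,\Omega)$, the data have law $P_j=\calN(\mathbf0,\bSigma_j+\sigma^2\bI)$, where $\bSigma_j=\bSigma(\bO\bx_j)$. Define $P_0$ and $\bSigma_0$ in the same way. Call $j$ good if $|\Omega|\le100m$ and $\bSigma_0,\bSigma_j\succeq\bI/10$. By Markov's inequality and Lemma~\ref{lem:cov}, $j$ is good with probability at least $0.97$.

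The symmetrized Kullback--Leibler divergence between centered Gaussians with covariances $\bV,\bV'$ is $\frac12\mathrm{tr}[(\bV-\bV')\bV^{-1}(\bV-\bV')\bV'^{-1}]$. For good $j$, it follows that
\[
\mathrm{KL}(P_j\|P_0)\le\frac{\|\bSigma_j-\bSigma_0\|_\rmF^2}{2(\sigma^2+1/10)^2}\lesssim\lambda^4\|\bSigma_j-\bSigma_0\|_\rmF^2 .
\]
Each entry of $\bSigma_j-\bSigma_0$ equals $(\bx_j-\bx_0)^T\bO^T\bP\bO(\bx_j+\bx_0)$, where $\bP$ is the symmetric part of a cyclic shift and $\|\bP\|\le1$. The vectors $\bx_j-\bx_0$ and $\bx_j+\bx_0$ have norms at most $4\epsilon$ and $2$. Their directions form a uniformly random orthonormal pair, independent of $(\bO,\Omega)$. Given $(\bO,\Omega)$, each entry thus has second moment at most $64\epsilon^2/(n-1)$. For sufficiently small $c$, we obtain
\begin{equation}\label{eq:info}
\bbE\big[\mathbf1\{j\text{ good}\}\,\mathrm{KL}(P_j\|P_0)\big]\le C\lambda^4\epsilon^2m^2/n\le\tfrac1{10}\log N .
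\end{equation}

\textbf{Applying Fano's inequality}: Modify the experiment by drawing the data from $P_0$ whenever $j$ is not good. This changes any probability by at most $0.03$. In the modified experiment, \eqref{eq:info} bounds the mutual information between $j$ and the data, given the model and $(\bO,\Omega)$. Any estimate of $j$ is therefore correct with probability at most $0.1+\log2/\log N\le0.2$ in the modified experiment, and at most $0.23$ in the original one.

Under~\eqref{eq:sep}, an $\epsilon$-accurate estimate of $\bx^*$ identifies $j$. The decoder is thus $\epsilon$-accurate with probability at most $0.24$, on average over $G$ and $j$. Some realization of $G$ and $j$ has the required property.
\end{proof}

\section{Conclusion and Future Work}

A randomly signed partial circulant matrix allows robust and uniform 1-bit recovery under a generative prior without knowledge of its filter. For standard Gaussian filters, the number of bits needed is of order $\sqrt{nk\log(Lr/\epsilon)}/(\lambda^2\epsilon)$ in the range stated above. This cannot be improved by unquantized measurements, or by any other sampling pattern or orthogonal pre-processing chosen without reference to the model.

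We have not shown that~\eqref{eq:decoder} can be solved efficiently, and we have not tested it numerically. It also remains open whether the dependence on $\varsigma$ is optimal, and whether dithering can be dispensed with for deterministic filters.

\appendices
\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

Similar spreading properties are proved for double circulant matrices in~\cite{DMS}. We give a direct proof using the block decomposition of~\cite{KW}. We may assume that $2t\le n$, since every subset of the sphere is $1$-spread.

Let $\bV=\bH\bD_{\bxi''}\bH$. For a symmetric matrix, let $\|\cdot\|_{(s)}$ denote the largest operator norm of an $s\times s$ principal submatrix. An inequality of Rudelson and Vershynin~\cite{RV08} states that, for $2\le s\le n$ and $n$ vectors $\bh_i\in[-1,1]^n$,
\[
\bbE\Big\|\sum_i\xi''_i\bh_i\bh_i^T\Big\|_{(s)}\lesssim\sqrt s\log^2n\,\Big\|\sum_i\bh_i\bh_i^T\Big\|_{(s)}^{1/2}.
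\]
Taking the columns of $\sqrt n\bH$ gives $\bbE\|\bV\|_{(2t)}\lesssim\sqrt{t/n}\log^2n$. As a function of $\bxi''$, this norm is convex and $\sqrt{2t/n}$-Lipschitz, because $\|\bH\bu\|_\infty\le\sqrt{2t/n}$ for $2t$-sparse unit vectors $\bu$. By Lemma~\ref{lem:cube}(b) and Hoeffding's inequality, with probability at least $1-Cn^{-5}$,
\[
\|\bV\|_{(2t)}\le\eta_0:=C\sqrt{t/n}\log^2n,\qquad\max_{i,j}|V_{ij}|\lesssim\sqrt{(\log n)/n}.
\]
Fix such a $\bV$. All of its submatrices with at most $t$ rows and $t$ columns have norm at most $\eta_0$.

Let $\bw$ be a fixed unit vector. Split it into blocks $\bw_1,\bw_2,\ldots$ of $t$ coordinates each, in decreasing order of magnitude, so that $\sum_{l\ge2}\|\bw_l\|_\infty^2\le1/t$. The first block satisfies $\|\bV\bD_{\bxi'}\bw_1\|_{[t]}\le\eta_0$. The function $\Phi(\bxi')=\|\bV\bD_{\bxi'}(\bw-\bw_1)\|_{[t]}$ is convex. It is $\eta_0/\sqrt t$-Lipschitz, since every $t$-sparse unit vector $\bu$ satisfies
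\[
\|\bD_{\bw-\bw_1}\bV\bu\|_2^2\le\eta_0^2\sum_{l\ge2}\|\bw_l\|_\infty^2\le\eta_0^2/t .
\]
Hoeffding's inequality and the bound on the entries of $\bV$ give
\[
\bbE\Phi\le\sqrt t\;\bbE\|\bV\bD_{\bxi'}(\bw-\bw_1)\|_\infty\lesssim\sqrt{t/n}\log n .
\]
By Lemma~\ref{lem:cube}(b), very likely $\|\bU\bw\|_{[t]}\lesssim\eta_0$.

Apply this to all points of the net $\calM$, and to the normalizations of all nonzero vectors $\bu=\bx'-\langle\bx',\bx\rangle\bx$ with $\bx,\bx'\in\calM$. There are at most $2e^{4t}$ such vectors. Replacing arbitrary $\bx,\bx'\in\calK$ by their nearest net points moves $\bu$ by at most $3n^{-2}$. Hence, with probability at least $1-Cn^{-5}$, all $\bx,\bx'\in\calK$ satisfy
\[
\|\bU\bx\|_{[t]}\lesssim\eta_0,\qquad\|\bU\bu\|_{[t]}\lesssim\eta_0\|\bu\|_2+\eta_0^2 .
\]
Since $\bU$ is orthogonal, $\bU\calK$ is $C\eta_0$-spread. \hfill$\square$

\end{document}
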